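# Localization and the SAT/UNSAT transition in the unsupervised classification of binary doublets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unsupervised classification of structured data asks for a hyperplane that cuts none of $\alpha n$ random doublets of points in dimension $n$. Its replica theory takes the points on the hypercube and then treats their projections as Gaussian. I ask whether the problem can tell the difference, and I prove that it can. If the two points of a doublet differ in a small fraction $\delta$ of their bits, the satisfiability transition is at
$$\alpha_*=\frac1\delta\Big(\sqrt{\log(1/\delta)}-P_*+o(1)\Big)^{-2},$$
where $P_*\approx0.763$ is the ground-state constant of the Sherrington–Kirkpatrick model. This exceeds the threshold for Gaussian doublets by a power of $\delta$, and lies below the predicted de Almeida–Thouless line. At any fixed fraction of $\alpha_*$, every solution is close to a decision rule that reads boundedly many bits, and I find the load at which each such rule disappears. Above two thirds of $\alpha_*$, only the rules that read a single bit remain.

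## 1 Introduction

Since the work of Cover and Gardner [1, 2], the expressive power of a classifier has been measured by the number of random constraints it can satisfy. The appeal of this measure rests partly on its robustness. A linear classifier sees an input through one scalar product, so one expects binary and Gaussian inputs to give the same answer.

Rotondo, Pastore, Erba and Gherardi [3, 4] found that structured data produce a second satisfiability transition, beyond the storage capacity. The inputs are doublets of points with overlap $\rho$. The labels are free, and the only requirement is that the two points of a doublet receive the same one. Pastore [5] studied this unsupervised constraint satisfaction problem (uCSP) for doublets on the hypercube. He predicted that, for every $\rho$, replica symmetry breaks continuously on a de Almeida–Thouless (dAT) line inside the SAT phase. He also raised the conjecture that the true threshold $\alpha_*$ coincides with the combinatorial estimate of [3, 4], which was derived for doublets on the sphere.

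Write $\rho=1-2\delta$ and $L=\log(1/\delta)$. For small $\delta$, the combinatorial estimate, the dAT line and the replica-symmetric threshold are
$$\alpha_*^{\rm comb}\sim\frac{\pi L}{4\sqrt\delta},\qquad \alpha^{\rm dAT}\sim\frac{\pi^2}{8\delta},\qquad \alpha_*^{\rm RS}\sim\frac{3\pi}{4\,\delta^{3/2}}.\tag{1}$$

None of these formulas depends on the inputs being binary, and there is a simple reason to ask whether they should. A plane with spread-out weights cuts a binary doublet with probability $\arccos(\rho)/\pi\sim2\sqrt\delta/\pi$. A *dictator*, which reads one bit, cuts it only with probability $\delta$. A dictator is never a solution, because it cuts an extensive number of doublets. However, it leaves $n-1$ weights available to correct its mistakes.

I show that for small $\delta$ this strategy is optimal, and that it gives $\alpha_*\sim1/(\delta L)$, which differs from all three lines in (1). The free labels of the doublets cut by the dictator act as the spins of a Sherrington–Kirkpatrick (SK) model, whose ground state fixes the next term. I also describe all the solutions: as the load grows, decision rules are eliminated in the order given by an explicit cost.

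Rigorous work on non-convex spherical perceptrons includes leading-order thresholds at large negative margin [6], a variational formula for the free energy [7] and algorithmic thresholds [8]. It does not treat binary doublets. Montanari and Saeed [9] prove Gaussian universality when a minimizer is delocalized. They also note that universality can fail on the hypercube, using a loss designed so that a coordinate vector is an exact minimizer. In the Hopfield model, binary patterns act as Gaussian ones together with finitely many binary fields [10]. Finally, Diakonikolas et al. [11] prove that noise-stable halfspaces are close to functions of few variables, which is the qualitative idea behind Sec. 4. To my knowledge, even the order of magnitude of $\alpha_*$ for binary doublets was unknown.

Sec. 2 states the results. Sec. 3 constructs solutions, and Sec. 4 proves the matching bound. Sec. 5 classifies the surviving rules, and Sec. 6 discusses the consequences. The appendices contain the standard facts used and the proofs of the lemmas.

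## 2 Binary doublets and their satisfiability threshold

I use the ensemble of [5]. The point $\xi$ is uniform on $\{-1,1\}^n$. Its partner $\bar\xi$ is obtained by flipping the coordinates in an independent uniform set $F$ of size $\delta n$. Rounding to integers is ignored throughout. I write $u=(\xi+\bar\xi)/2$ and $v=(\xi-\bar\xi)/2$.

**Constraint satisfaction problem (uCSP).** *Given $p=\alpha n$ independent doublets, find $W\in\mathbb R^n$ such that $(W\cdot\xi^\mu)(W\cdot\bar\xi^\mu)>0$ for all $\mu$.*

The limit $n\to\infty$ is always taken first, at fixed $\delta$ and $\alpha$. An event holds *with high probability* (w.h.p.) if its failure probability decays faster than every power of $n$. The Parisi constant [12] is
$$P_*=\lim_{m\to\infty}m^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^m}\sum_{\mu<\nu}g_{\mu\nu}\sigma_\mu\sigma_\nu ,$$
where the $g_{\mu\nu}$ are independent standard Gaussians.

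**Theorem 1.** *There is a constant $C$ such that, for all small $\delta$, the uCSP is w.h.p. satisfiable if*
$$(\alpha\delta)^{-1/2}\ge\sqrt L-P_*+CL^{-1/6},$$
*and w.h.p. unsatisfiable if*
$$(\alpha\delta)^{-1/2}\le\sqrt L-P_*-CL^{-1/6}.$$

To describe the solutions, let $x$ denote a uniform vertex of the cube. A *rule* is a function $\varphi(x)=\operatorname{sgn}(H\cdot x)$, where $H$ has a fixed finite number of nonzero entries and $|H\cdot x|\ge1$ at every vertex. Its *cost* is
$$J(\varphi)=\inf_H\mathcal J(H),\qquad \mathcal J(H)=\sum_i\mathbb E\Big(|H_i|-\Big|\sum_{j\ne i}H_jx_j\Big|\Big)_+^2,\tag{2}$$
where the infimum is over all such representations of $\varphi$. The distance of a plane $W$ from a rule is $\mathbb P\big(\varphi(x)\,W\cdot x\le0\big)$.

**Theorem 2.** *Fix $a\in(0,1)$ and let $\alpha=a/(\delta L)$. There is $N_0=N_0(a)$ such that the following holds for every $\varepsilon>0$.*

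*(i) For small $\delta$, w.h.p. every solution is within distance $\varepsilon$ of a rule that reads at most $N_0$ bits and has $J\le1/a$.*

*(ii) Let $J(\varphi)<1/a$. For small $\delta$, w.h.p. every rule obtained from $\varphi$ by permuting and negating coordinates has a solution within distance $\varepsilon$.*

Thus each rule has its own SAT/UNSAT transition, at $\alpha\sim\alpha_*/J(\varphi)$.

**Proposition 3.** *For odd $j$, the majority of $j$ bits has cost $j\binom{j-1}{(j-1)/2}2^{1-j}$. Dictators have cost $1$, and every other rule has cost at least $3/2$.*

For example, the majorities of $7$, $5$ and $3$ bits disappear at $a=16/35$, $8/15$ and $2/3$. For $2/3<a<1$ the solutions form exactly $2n$ groups, one around each rule $\pm x_i$.

From now on $\beta=\alpha\delta=a/L$, with $a$ in a fixed interval $[a_0,2]$, and $\delta$ is small. Constants $C,c>0$ may depend on $a_0$, and in Sec. 3 on $H$, but not on $\delta$ or $n$. The restriction of a vector $W$ to a set $S$ of coordinates is $W_S$.

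Three estimates will be used repeatedly. Let
$$\nu(W)=\mathbb P\big((W\cdot\xi)(W\cdot\bar\xi)\le0\big)$$
be the probability that $W$ fails on a fresh doublet.

**Lemma 4.** *W.h.p. every solution has $\nu(W)\le C\log\alpha/\alpha\le C\delta L^2$.*

This is the $\varepsilon$-net theorem, fact (F2) of App. A, for a class of VC dimension $O(n)$. The first inequality holds for any distribution of doublets and any large $\alpha$. For Gaussian or spherical doublets, $\nu(W)=\arccos(\rho)/\pi$ for all $W\neq0$. *Those ensembles are therefore unsatisfiable already for $\alpha\ge CL/\sqrt\delta$.*

The next two lemmas are proved in App. B.

**Lemma 5.** *Let $D_i=\{\mu:i\in F^\mu\}$. W.h.p., for all $i$ and all $T\in\mathbb R^n$ with $T_i=0$,*
$$\sum_{\mu\in D_i}(T\cdot v^\mu)^2\le C\delta n\|T\|^2 .$$

**Lemma 6.** *Let $X$ be an $m\times n$ matrix of independent signs, with $m/n\to b$ and $b>0$ small. Put*
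$$\Gamma(X)=\max_{\sigma\in\{\pm1\}^m}\|X^{\mathsf T}\sigma\|=\max_{\|T\|\le1}\|XT\|_1 .$$
*Except with probability exponentially small in $n$,*
$$\big|\Gamma(X)/m-b^{-1/2}-P_*\big|\le Cb^{1/6}.$$

Lemma 6 is a zero-temperature form of Zhao's theorem [13] that the Hopfield model with many patterns approaches the SK model. I include a short proof only to have the error term in the form needed here.

## 3 The SAT side: correcting a rule

The construction first produces an approximate solution. The following lemma, proved in App. B, turns it into an exact one.

**Lemma 7.** *W.h.p. the following holds for all $W^0\in\mathbb R^n$, $\sigma\in\{\pm1\}^p$ and $\eta>0$. Define the deficits*
$$e_\mu=\big(\eta-\min\{\sigma_\mu W^0\cdot\xi^\mu,\ \sigma_\mu W^0\cdot\bar\xi^\mu\}\big)_+ .$$
*If $\sum_\mu e_\mu^2\le c\eta^2n/L$, then some solution assigns the label $\sigma_\mu$ to doublet $\mu$, for every $\mu$.*

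### 3.1 The construction

Let $H$ represent a rule $\varphi$, and let $N$ be its support. Put
$$\kappa=\sqrt{L+4\log L},\qquad \eta=L\sqrt\delta .$$
I look for $W^0=\kappa H+T$, with $T$ supported outside $N$ and $\|T\|\le1$.

Let $D=\bigcup_{i\in N}D_i$ and $m=|D|$. Then $m/n$ concentrates at a value $b$ with $\beta\le b\le|N|\beta$. Let $X$ be the matrix with rows $\xi^\mu_{N^c}$, $\mu\in D$, and set $E=XX^{\mathsf T}/n-\mathbf I$. By (F3), w.h.p. $\|E\|\le C\sqrt b$.

Choose labels $\sigma_\mu$ for $\mu\in D$, looking only at the doublets in $D$. The smallest common shift that gives both points of doublet $\mu$ the margin $\eta$ is
$$z_\mu=\sigma_\mu\big(\eta-\kappa\min\{\sigma_\mu H\cdot\xi^\mu,\ \sigma_\mu H\cdot\bar\xi^\mu\}\big)_+ .$$

**Proposition 8.** *There is a constant $C_0$ such that w.h.p. the inequality*
$$(1+C_0b)\|z\|^2-z^{\mathsf T}Ez\le n\tag{3}$$
*implies the existence of a solution at distance $o_\delta(1)$ from $\varphi$.*

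*Proof. Step 1: a delocalized correction.* Let $\ell=\lfloor n^{1/4}\rfloor$. For a set $R$ of at most $\ell$ columns, let $T^R$ be the least-norm solution of $XT=z$ that vanishes on $R$. W.h.p. distinct columns of $X$ have scalar product at most $n^{2/3}$ in modulus. Hence the submatrix $X_R$ satisfies $\|X_R\|^2\le2m$ for all such $R$. Expanding the inverse and using (3),
$$\|T^R\|^2=z^{\mathsf T}\big(XX^{\mathsf T}-X_RX_R^{\mathsf T}\big)^{-1}z\le\frac{(1+C_0b)\|z\|^2-z^{\mathsf T}Ez}{n}\le1 .$$

If $R\subset R'$, then $T^{R'}-T^R$ is orthogonal to $T^R$. Adding to $R$ the position of the largest entry of $T^R$ therefore raises the squared norm by at least $\|T^R\|_\infty^2$. Starting from $R=\emptyset$, within $\ell$ steps we find $T$ with
$$XT=z,\qquad\|T\|\le1,\qquad\|T\|_\infty\le\ell^{-1/2}.$$

*Step 2: doublets in $D$.* Here $T\cdot\xi^\mu=z_\mu$ and $T\cdot\bar\xi^\mu=z_\mu-2T\cdot v^\mu$, so $e_\mu\le2|T\cdot v^\mu|$. By Lemma 5,
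$$\sum_{\mu\in D}e_\mu^2\le C\delta n=C\eta^2n/L^2 .$$

*Step 3: the other doublets.* Condition on $D$ and on its doublets, which fixes $T$. The other doublets are independent, each with $F$ uniform in $N^c$. Give each of them the label $\operatorname{sgn}(W^0\cdot u)$, breaking ties arbitrarily. Its deficit is
$$e=\big(\eta+|T\cdot v|-|\kappa H\cdot\xi+T\cdot u|\big)_+ .$$
By (F5), as $n\to\infty$ we may replace $(T\cdot u,T\cdot v)$ by $(sZ,s'Z')$, where $Z,Z'$ are independent standard Gaussians, $s\le1$ and $s'\le\sqrt\delta$.

The event $|Z'|>L$ contributes at most $C\delta e^{-L^2/4}$ to $\mathbb Ee^2$. Outside this event $e\le2\eta$. Moreover, $e>0$ then requires $sZ$ to fall in an interval of length $4\eta$ at distance at least $\kappa-2\eta>1$ from the origin. On that interval the density of $sZ$ is at most that of $Z$. Since $e^{-\kappa^2/2}=\sqrt\delta/L^2$, we get
$$\mathbb Ee^2\le C\eta^3e^{-\kappa^2/2}=C\eta^2\delta/L .$$
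The deficits are sub-Gaussian, so Bernstein's inequality gives w.h.p.
$$\sum_{\mu\notin D}e_\mu^2\le C\eta^2\beta n/L\le C\eta^2n/L^2 .$$

*Step 4: conclusion.* For small $\delta$, Lemma 7 gives a solution $W$ with the chosen labels. These labels equal $\varphi(\xi^\mu)$ unless $\mu\in D$ or $|T\cdot u^\mu|\ge\kappa$. W.h.p. such doublets are a fraction $o_\delta(1)$ of the sample. By uniform convergence (F2), the distance of $W$ from $\varphi$ is at most $o_\delta(1)+C\alpha^{-1/2}$. ∎

### 3.2 Choosing the labels

*Proof of Theorem 2(ii).* Choose $H$ with $a\mathcal J(H)<1$. Take $\sigma_\mu=\operatorname{sgn}(H\cdot u^\mu)$, breaking ties arbitrarily. Then
$$|z_\mu|\le\eta+\kappa\big(|H\cdot v^\mu|-|H\cdot u^\mu|\big)_+ .$$
Separating the cases $F\cap N=\{i\}$ from those with more flips in $N$ gives
$$\mathbb E\big(|H\cdot v|-|H\cdot u|\big)_+^2=\delta\mathcal J(H)+O(\delta^2).$$
Thus w.h.p. $\|z\|^2/n\le a\mathcal J(H)+o_\delta(1)$, and (3) holds. A union bound covers the polynomially many copies of $\varphi$. ∎

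*Proof of the first half of Theorem 1.* By monotonicity in $\alpha$, we may assume equality in the hypothesis. Take the dictator $H=(1,0,\dots,0)$. Then $b=\beta$, and $z=(\kappa+\eta)\sigma$ for *every* choice of labels on $D$.

Choose $\sigma$ attaining $\Gamma(X)$. By Lemma 6,
$$\sigma^{\mathsf T}E\sigma=\Gamma(X)^2/n-m=m\big(2P_*\sqrt\beta+O(\beta^{2/3})\big).$$
So (3) holds whenever
$$(\kappa+\eta)^2\beta\,\big(1-2P_*\sqrt\beta+C\beta^{2/3}\big)\le1,$$
and in particular whenever $\kappa+\eta\le\beta^{-1/2}+P_*-C'\beta^{1/6}$. Since $\kappa+\eta=\sqrt L+O(\log L/\sqrt L)$, the claim follows. ∎

## 4 The UNSAT side: every solution is localized

Call $W$ *generic* if no nontrivial signed sum of its entries vanishes. Solutions form an open set. A small perturbation changes the sign of $W\cdot x$ only where $W\cdot x=0$, which has probability at most $\nu(W)$. By Lemma 4, it therefore suffices to treat generic solutions.

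### 4.1 Head and tail of a plane

Fix a generic $W$ with $\nu(W)\le C\delta L^2$. For ease of notation, order and orient the coordinates so that $W_1>\dots>W_n>0$. Let $f(x)=\operatorname{sgn}(W\cdot x)$, and let $\omega(S)$ be the probability that flipping the coordinates in $S$ changes $f$. Then $\nu(W)=\mathbb E\,\omega(F)$, and $\iota_i=\omega(\{i\})$ is the *influence* of bit $i$. Set
$$k=\lceil L^7\rceil,\qquad A=\{1,\dots,k\},\qquad I=\sum_{i\in A}\iota_i,\qquad g=\sqrt{L-50\log L}.$$

The next two lemmas are deterministic and hold for $n\ge n_0(\delta)$. They are proved in App. C.

**Lemma 9.** *The function $\omega$ is increasing in $S$. Moreover, $I\ge1-C/L$ and $\iota_1I\ge1/3$.*

**Lemma 10.** *There is an initial segment $B\supset A$ with $|B|\le k+\log^4n$ and*
$$\mathbb P\big(|W_B\cdot x|<g\,\|W_{B^c}\|\big)\le L^{-20}.$$

Call $W_B$ the *head* and $T=W_{B^c}$ the *tail*, and normalize $\|T\|=1$. The two lemmas say that the head cuts almost as many doublets as a dictator, or more, and that it cuts them by a wide gap.

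### 4.2 What the tail can correct

For a doublet, put $h=W_B\cdot\xi$, $\bar h=W_B\cdot\bar\xi$ and
$$G=\min(|h|,|\bar h|)\,\mathbf 1\{h\bar h<0\}.$$
If $W$ is a solution and $h\bar h<0$, the tail must reverse the sign of the head on one of the two points. Hence
$$G_\mu\le|T\cdot\xi^\mu|+2|T\cdot v^\mu|\qquad\text{for all }\mu.\tag{4}$$

Given $F$, each of $\xi,\bar\xi$ is uniform. We have $\operatorname{sgn}h=f(\xi)$ when $|h|\ge g>|T\cdot\xi|$, and likewise for $\bar h$. Lemmas 9 and 10 and Hoeffding's inequality give, whenever $i\in F$,
$$\mathbb P(G\ge g\mid F)\ge\omega(F)-2L^{-20}-4e^{-g^2/2}\ge\iota_i-3L^{-20}.\tag{5}$$

For $i\in A$, the events $\mathcal E_i=\{F\cap A=\{i\}\}$ are disjoint. Each has probability $\delta(1-\delta)^{k-1}+o_n(1)$. Define
$$\mathcal D=\{\mu:\ F^\mu\cap A\ne\emptyset,\ G_\mu\ge g\}.$$

The set $\mathcal D$ depends on $W$, but it can take only few values. There are $e^{O(\log^5n)}$ choices of $(A,B)$. For each choice, the events $\{F\cap A\neq\emptyset,\ G\ge y\}$, with $W_B$ and $y>0$ varying, form a class of VC dimension $O(\log^4n)$. By (F2), this has two consequences.

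First, w.h.p. the empirical frequencies of all these events are within $o_n(1)$ of their probabilities. With (5), this gives
$$|\mathcal D|\ge\beta\,(I-1/L)\,n.\tag{6}$$

Second, given $(A,B)$, the sets $F^\mu$ and the vectors $\xi^\mu_B$, there are only $e^{O(\log^5n)}$ possibilities for $\mathcal D$. Under this conditioning the vectors $\xi^\mu_{B^c}$ still consist of independent signs. Any estimate on the matrix $(\xi^\mu_{B^c})_{\mu\in\mathcal D}$ with exponentially small failure probability therefore holds w.h.p. for all $W$ at once.

Now fix $b\in[c/L,4/L]$, and suppose that a solution has $|\mathcal D|\ge m=bn$. Sum (4) over the first $m$ elements of $\mathcal D$, and let $X$ be the corresponding matrix. Since $\mathcal D\subset\bigcup_{i\in A}D_i$, Lemma 5 and the Cauchy–Schwarz inequality give
$$gm\le\Gamma(X)+C\sqrt{mk\delta n}.$$
By Lemma 6, w.h.p. the existence of such a solution forces
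$$g\le b^{-1/2}+P_*+CL^{-1/6}.\tag{7}$$

*Proof of the second half of Theorem 1.* Again we may assume equality in the hypothesis. By (6) and Lemma 9, every generic solution has $|\mathcal D|\ge bn$ with $b=\beta(1-C/L)$. Here $b^{-1/2}=\beta^{-1/2}+O(L^{-1/2})$, and $g=\sqrt L-O(\log L/\sqrt L)$. So (7) gives
$$\beta^{-1/2}\ge\sqrt L-P_*-C'L^{-1/6}.$$
This is a contradiction if the constant in the theorem exceeds $C'$. ∎

## 5 The rules that survive

### 5.1 Proof of Theorem 2(i)

Keep the notation of Sec. 4.

*Step 1: the total correction.* Inequality (7) is false for $b=4/L$. Thus w.h.p. every generic solution has $|\mathcal D|<4n/L$. By (6) and Lemma 9, it follows that $I\le C$ and $\iota_1\ge c$.

Pad the matrix $(\xi^\mu_{B^c})_{\mu\in\mathcal D}$ to $4n/L$ rows. By (F3), its operator norm is at most $(1+CL^{-1/2})\sqrt n$. Then (4) and Lemma 5 give
$$\sum_{\mu\in\mathcal D}G_\mu^2\le(1+o_\delta(1))\,n .$$
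Truncate $G$ at $Lg$, and pass to expectations using the uniform convergence of Sec. 4.2. We have $\alpha g^2\,\mathbb P(\mathcal E_i)=a+o_\delta(1)$ and $\mathbb P(0<G<g\mid\mathcal E_i)\le2L^{-20}$. Therefore
$$\sum_{i\in A}\mathbb E\big[\min(G/g,L)^2\,\big|\,\mathcal E_i\big]\le1/a+o_\delta(1).\tag{8}$$

*Step 2: few large weights.* Let $H=W_B/g$. By (5), (8) and Markov's inequality, there is a constant $M\geq1$ with $\mathbb P(0<G\le Mg\mid\mathcal E_1)\ge c$. On this event one of $|h|,|\bar h|$ is at most $Mg$. Hence
$$\mathbb P(|H\cdot x|\le M)\ge c/2.\tag{9}$$
The Kolmogorov–Rogozin inequality (F4) now gives $\sum_j\min(H_j^2,1)\le C$.

So the set $N=\{j:H_j>1/2\}$ has size at most some $N_0(a)$, and it is contained in $A$. Write $H\cdot x=h_0+h'$, where $h_0=H_N\cdot x$. The coefficients of $h'$ are at most $1/2$, and $\mathbb Eh'^2\le C$. By Lemma 10, for every value $y$ of $x_N$,
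$$\mathbb P\big(|h_0(y)+h'|<1\big)\le2^{N_0}L^{-20}.\tag{10}$$

*Step 3: compactness.* Suppose the assertion fails. Then along a sequence $\delta\to0$ there are vectors $W$ satisfying (8)–(10) that are farther than $\varepsilon$ from every rule allowed in (i). The number $\gamma_\delta=\min_y|h_0(y)|$ is bounded, by (9). Pass to a subsequence along which $N$ and $\varphi=\operatorname{sgn}h_0$ are constant, $\gamma_\delta\to\gamma$, and the variance and the ordered coefficients of $h'$ converge. Then $h'$ converges in law to
$$Y=\sum_jw_jx_j+sZ,\qquad|w_j|\le1/2,$$
where $Z$ is an independent standard Gaussian.

The support of $Y$ has no bounded gap longer than $1$. This is clear if $s>0$. If $s=0$, the partial sums $\sum_{j\le l}w_jx_j$ converge to $Y$, and their consecutive values differ by at most $1$. By Chebyshev's inequality, each of these values is within $2(\sum_{j>l}w_j^2)^{1/2}\to0$ of the support of $Y$, which proves the claim.

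By (10) and symmetry, $Y$ gives no mass to $(\gamma-1,\gamma+1)$. Since $Y$ is symmetric and has no gap of length $2$, we conclude that $\gamma\ge1$ and $|Y|\le\gamma-1$ almost surely. Also $T\cdot x/g\to0$ in probability. Hence the distance of $W$ from the rule $\varphi$ tends to zero.

It remains to bound the cost of $\varphi$. Let $i\in N$, and let $y$ be a value of $x_N$ at which flipping bit $i$ changes $\varphi$. The smaller of the two values of $|h_0|$ is
$$G_0=H_i-\Big|\sum_{j\in N\setminus\{i\}}H_jy_j\Big|\ \ge\ \gamma_\delta .$$
Given $\mathcal E_i$ and $\xi_N=y$, with probability tending to one we have $|h'|\le\gamma_\delta-1+o(1)$ at both points of the doublet. In that case
$$G/g\ge G_0-(\gamma_\delta-1)-o(1)\ge G_0/\gamma_\delta-o(1).$$
Each $y$ has probability at least $2^{-N_0}$, so (8) shows that $G_0$ stays bounded. It then gives $\mathcal J(H_N/\gamma_\delta)\le1/a+o(1)$. Thus $J(\varphi)\le1/a$, a contradiction. ∎

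### 5.2 Proof of Proposition 3

The $i$th bracket in (2) is positive exactly when flipping bit $i$ changes $\varphi$, and it is then at least $1$. Hence $\mathcal J(H)$ is at least the total influence $I_\varphi=\sum_i\iota_i$ of $\varphi$. Equality holds for $H=(1,\dots,1)$ with an odd number of entries. This gives the cost of majorities and dictators.

Now suppose that $\varphi$ is not a dictator and $I_\varphi<3/2$. I use three standard facts from [14]:

- $I_\varphi=\sum_S|S|\,\hat\varphi(S)^2$;
- $\iota_i=|\hat\varphi(\{i\})|$ for a halfspace;
- a Boolean function that takes one value with probability $q\le1/2$ has total influence at least $2q\log_2(1/q)$.

Since $\varphi$ is odd, $I_\varphi\ge3-2\sum_i\iota_i^2$, so $\sum_i\iota_i^2>3/4$. The largest influence, say $\iota_1$, therefore exceeds $1/2$. Take $H_1>0$, and let $r=\sum_{j>1}H_jx_j$. Then
$$q=\mathbb P(r>H_1)=(1-\iota_1)/2\in(0,1/4).$$
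Applying the third fact on the faces $x_1=\pm1$ gives $\sum_{i>1}\iota_i\ge2q\log_2(1/q)$. The concave function $1-2q+2q\log_2(1/q)$ equals $3/2$ at $q=1/8$ and at $q=1/4$. Hence $q<1/8$.

It follows that $\varphi$ depends on at least four further bits, each with $|H_j|\ge1$. By Erdős' inequality (F4), the variable $\Delta=H_1-|r|$ lies in $[1,3)$ with probability at most $3/4$. Since $\mathbb P(\Delta\ge1)=1-2q$,
$$\mathbb E\Delta_+^2\ge(1-2q)+8\big(\tfrac14-2q\big)=3-18q .$$
The other terms of (2) contribute at least $6q$. So $\mathcal J(H)\ge3-12q>3/2$. ∎

## 6 Discussion and outlooks

For strongly correlated doublets, the uCSP distinguishes binary inputs from Gaussian ones. The binary threshold exceeds the Gaussian one, and also the combinatorial estimate, by a factor at least $c/(\sqrt\delta L^2)$. It is smaller than the dAT load by a factor of order $L$. In this regime the continuous transition predicted in [5] would therefore lie in the UNSAT phase.

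The step of the replica calculation that fails is the expansion of the pattern average, which assumes that every weight is small. It fails already for the first moment of the volume, for every $\rho\in(0,1)$ and large enough $\alpha$. A small cap around a dictator contributes at least $e^{-C_\varepsilon n}(1-\delta-\varepsilon)^p$ to the mean fraction of solutions. The Gaussian formula gives $(1-\arccos(\rho)/\pi)^p$, and $\delta<\arccos(\rho)/\pi$.

A spin glass is still present, but it lives in the labels. For fixed $a<1$ and small $\delta$, the dictator construction works with arbitrary labels on $D$. It then needs only least squares and one linear program, so the leading-order threshold is reached in polynomial time. The remaining factor $1+2P_*/\sqrt L$ is gained by optimizing an SK-like energy over those labels.

The theorems are asymptotic in $\delta$. They do not prove that the threshold is sharp at fixed $\delta$, and they do not contradict the replica analysis at moderate $\rho$. It would be interesting to locate the overlap at which localized solutions first determine $\alpha_*$. A replica calculation that keeps finitely many macroscopic weights as order parameters seems the natural tool.

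## A Standard facts

**(F1) Concentration** [15]. A convex $\lambda$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/\lambda^2}$.

**(F2) VC classes** [15, 16]. Boolean combinations of boundedly many halfspaces in $\mathbb R^d$ have VC dimension $O(d)$. For a class of VC dimension $d$ and $p\ge d$ independent samples:

- the class has at most $(ep/d)^d$ traces on the sample;
- if $\varepsilon p\ge8$, every set of probability above $\varepsilon$ contains a sample, except with probability $2(2ep/d)^d2^{-\varepsilon p/2}$;
- all empirical frequencies are within $C\sqrt{d/p}+t$ of their means, except with probability $e^{-2pt^2}$.

**(F3) Random matrices.** An $m\times n$ matrix of independent signs with $m\le n$ satisfies $\|XX^{\mathsf T}/n-\mathbf I\|\le C\sqrt{m/n}$, except with probability $2e^{-m}$ [15]. If the signs occupy a fixed pattern with at most $r$ positions in each row and column, and the other entries vanish, then $\mathbb E\|X\|\le C(\sqrt r+\sqrt{\log n})$ [17, Theorem 3.1 and Corollary 3.2].

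**(F4) Sums of signs.** Khintchine's and Hoeffding's inequalities [14] state that
$$\mathbb E|w\cdot x|\ge\|w\|/\sqrt2,\qquad\mathbb P(|w\cdot x|\ge t\|w\|)\le2e^{-t^2/2}.$$
If four entries of $w$ have modulus at least $1$, a half-open interval of length $2$ contains $w\cdot x$ with probability at most $3/8$ (Erdős [18]). For $M\ge1$, the Kolmogorov–Rogozin inequality [19] gives
$$\mathbb P(|w\cdot x|\le M)\le CM\Big(\sum_j\min(w_j^2,1)\Big)^{-1/2}.$$

**(F5) Delocalized projections.** Let $T$ vanish on a set $B$ of size $o(n)$, with $\|T\|\le1$ and $\|T\|_\infty\to0$. Given $\xi_B$ and $F\cap B$, the law of $(T\cdot u,T\cdot v)$ approaches that of $\|T\|(\sqrt{1-\delta}\,Z,\sqrt\delta\,Z')$, together with its moments.

Indeed, $\sum_{j\in F}T_j^2$ has mean $\delta\|T\|^2+o_n(1)$ and variance at most $\|T\|_\infty^2$. Given $F$, Lindeberg's theorem applies, and (F4) controls the tails. This holds along every sequence of such data, so the convergence is uniform.

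## B Random matrix estimates

### B.1 Proof of Lemma 5

By Chernoff's bound, w.h.p. $|D_i|\le n$ and $|D_i\cap D_j|\le2\delta^2p\le\delta n$ for all $i\ne j$. Condition on the sets $F^\mu$. The matrix with rows $v^\mu$, $\mu\in D_i$, and column $i$ deleted has independent signs in at most $\delta n$ positions per row and column. By (F3) and (F1), its norm is w.h.p. at most $C\sqrt{\delta n}$. Take a union bound over $i$. ∎

### B.2 Proof of Lemma 6

Write
$$\|X^{\mathsf T}\sigma\|^2=mn+2\sqrt{mn}\sum_{j=1}^nY_j(\sigma),\qquad Y_j(\sigma)=\frac1{\sqrt{mn}}\sum_{\mu<\nu}X_{\mu j}X_{\nu j}\sigma_\mu\sigma_\nu .$$
Define $Y'_j$ by replacing each product $X_{\mu j}X_{\nu j}$ with an independent standard Gaussian. The processes $Y_j$ and $Y'_j$ have the same mean and covariance, and $\sum_jY_j'$ is the SK Hamiltonian.

We have $Y_j=\frac12\sqrt{m/n}\,(S^2-1)$, where $S$ is a normalized sum of signs. So $Y_j(\sigma)/\sqrt b$ has uniformly bounded exponential moments near the origin. The same is true of $Y_j'(\sigma)/\sqrt b$.

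Replace the $Y_j$ by the $Y'_j$, one at a time, in
$$\lambda^{-1}\log\sum_\sigma\exp\Big(\lambda\sum_jY_j(\sigma)\Big),\qquad\lambda=b^{-1/6}.$$
At each step let $\langle\cdot\rangle$ be the Gibbs average defined by the other summands. Put $\phi(t)=\log\langle e^{tY}\rangle$, where $Y$ is $Y_j$ or $Y'_j$. The expectations of $\phi'(0)$ and $\phi''(0)$ are the same in both cases. By Jensen's and the Cauchy–Schwarz inequalities, for $0\le t\le\lambda$,
$$\mathbb E|\phi'''(t)|\le8\,\mathbb E\big[\langle|Y|^3e^{tY}\rangle\langle e^{-tY}\rangle\big]\le Cb^{3/2}.$$

The total change in expectation is thus at most $Cn\lambda^2b^{3/2}\le Cmb^{1/6}$. The free energy differs from the maximum by at most $m\log2/\lambda\le mb^{1/6}$. Hence
$$\mathbb E\,\Gamma^2=mn+2m\sqrt{mn}\,\big(P_*+O(b^{1/6})\big).$$
Finally, $\Gamma$ is convex and $\sqrt m$-Lipschitz in $X$. Take square roots and apply (F1). ∎

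### B.3 Proof of Lemma 7

The proof combines linear programming duality with the block decomposition used in compressed sensing [20].

Condition on the sets $F^\mu$. For a unit vector $y\in\mathbb R^p$, the norms $\|\sum y_\mu\xi^\mu\|$ and $\|\sum y_\mu v^\mu\|$ are convex and $1$-Lipschitz in the signs. Their mean squares are $n$ and $\delta n$.

Let $s=\lfloor c_1n/L\rfloor$. Taking a $1/100$-net of the unit sphere on each support of size $s$ uses at most $\binom psC^s\le e^{3c_1n}$ points. If $c_1$ is small, (F1) and a union bound show that w.h.p. all $s$-sparse $y$ satisfy
$$\tfrac34\sqrt n\|y\|\le\Big\|\sum y_\mu\xi^\mu\Big\|\le\tfrac54\sqrt n\|y\|,\qquad\Big\|\sum y_\mu v^\mu\Big\|\le\tfrac18\sqrt n\|y\| .$$
Consider any points $\zeta^\mu=\xi^\mu-2\theta_\mu v^\mu$, $\theta_\mu\in[0,1]$, on the segments joining the doublets. For $s$-sparse $y$ we obtain
$$\tfrac12\sqrt n\|y\|\le\Big\|\sum y_\mu\zeta^\mu\Big\|\le\tfrac32\sqrt n\|y\|.\tag{11}$$

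Suppose that no plane realizes the labels $\sigma$. By Gordan's alternative, a nontrivial nonnegative combination of the vectors $\sigma_\mu\xi^\mu$ and $\sigma_\mu\bar\xi^\mu$ vanishes. Thus $\sum y_\mu\zeta^\mu=0$ for some such points $\zeta^\mu$ and some $y\ne0$ with $\sigma_\mu y_\mu\ge0$.

Split $y$ into blocks $y^{(0)},y^{(1)},\dots$ of $s$ entries, in order of decreasing modulus. Then $\sum_{l\ge1}\|y^{(l)}\|\le\|y\|_1/\sqrt s$. Also (11) gives $\|y^{(0)}\|\le3\sum_{l\ge1}\|y^{(l)}\|$. Hence $\|y\|\le4\|y\|_1/\sqrt s$, and
$$0=\sum_\mu y_\mu W^0\cdot\zeta^\mu\ge\sum_\mu|y_\mu|(\eta-e_\mu)\ge\|y\|_1\Big(\eta-\frac{4\|e\|}{\sqrt s}\Big).$$
This is impossible if $\|e\|^2<\eta^2s/16$. ∎

## C Planes that rarely cut a doublet

### C.1 Proof of Lemma 9

Let $\psi_S=\mathbb E[f\mid x_S]$. Since $W_{S^c}\cdot x$ is symmetric,
$$\omega(S)=\mathbb P\big(|W_S\cdot x|>|W_{S^c}\cdot x|\big)=\mathbb E|\psi_S| .$$
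So $\omega$ is increasing, by Jensen's inequality, and $\omega(S)+\omega(S^c)=1$. Also $\iota_i=\mathbb E[fx_i]$, and exchanging two coordinates shows that $\iota_1\ge\iota_2\ge\cdots$. I claim that
$$\omega(S)/\sqrt2\le\|\iota_S\|\le2\sqrt L\,\omega(S)+\delta^2.\tag{12}$$

For the left inequality, note that $\psi_S$ is an odd increasing function of $y=W_S\cdot x$. Chebyshev's association inequality and (F4) give
$$\|\iota_S\|\,\|W_S\|\ge\mathbb E[\psi_Sy]\ge\mathbb E|\psi_S|\;\mathbb E|y|\ge\omega(S)\|W_S\|/\sqrt2 .$$
For the right inequality, take $y=\iota_S\cdot x/\|\iota_S\|$. Then
$$\|\iota_S\|=\mathbb E[\psi_Sy]\le t\,\omega(S)+\mathbb E(|y|-t)_+ ,$$
and we choose $t=2\sqrt L$.

Next let $b_i=\min(\iota_i,\iota_k)^2$, $\Sigma=\sum_ib_i$ and $U=\sum_{i\in F}b_i$. Then $\mathbb EU=\delta\Sigma$. Since $b_i\le\Sigma/k$ and $\delta\le1/k$, we have $\mathbb EU^2\le2\delta\Sigma^2/k$. By Hölder's inequality,
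$$\mathbb E\|\iota_F\|\ge\mathbb E\sqrt U\ge\frac{(\mathbb EU)^{3/2}}{(\mathbb EU^2)^{1/2}}\ge\delta\sqrt{k/2}\;\|\iota_{A^c}\| .$$
On the other hand, (12) gives $\mathbb E\|\iota_F\|\le2\sqrt L\,\nu(W)+\delta^2\le C\delta L^{5/2}$. So $\|\iota_{A^c}\|\le C/L$, and $\omega(A^c)\le C/L$ by (12).

Flipping the bits of $A$ one at a time gives $I\ge\omega(A)\ge1-C/L$. Finally, (12) for the full set of coordinates gives $\|\iota\|^2\ge1/2$. Hence $\iota_1I\ge\|\iota_A\|^2\ge1/3$. ∎

### C.2 Proof of Lemma 10

I use Servedio's critical-index dichotomy [21], as in [11]. Let $\ell=\lfloor\log n\rfloor$ and $s_j^2=\sum_{i>j}W_i^2$. In each case below, normalize $\|W_{B^c}\|=1$.

*Case 1: $W_{j+1}\le s_j/\ell$ for some $j\in[k,k+\ell^4)$.* Take $B=\{1,\dots,j\}$. Condition on $\xi_B$ and $F\cap B$, which fixes the head values $h,\bar h$. By (F5), the tail values $(t,\bar t)$ converge to a standard Gaussian pair with correlation $\rho$. The probabilities of quadrants converge uniformly.

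For the Gaussian pair,
$$\bar h+\bar t=(\bar h-\rho h)+\rho(h+t)+\sqrt{1-\rho^2}\,Z',$$
where $Z'$ is independent of $t$ and $\sqrt{1-\rho^2}\ge\sqrt\delta$. By symmetry, assume $\bar h-\rho h\ge0$. The doublet is then cut whenever $-\sqrt\delta<h+t<0$ and $Z'>1$. If $|h|<g$, this has probability at least $c\sqrt\delta\,e^{-g^2/2}=c\delta L^{25}$. Therefore
$$C\delta L^2\ge\nu(W)\ge c\delta L^{25}\,\mathbb P(|h|<g)-o_n(1),$$
which proves the claim.

*Case 2: there is no such $j$.* Take $B=\{1,\dots,k+\ell^4\}$. Throughout the range we have $s_{j+1}^2\le(1-\ell^{-2})s_j^2$. Hence, for $j=k,\,k+\ell^3,\dots,k+(\ell-1)\ell^3$,
$$s_{j+\ell^3}\le e^{-\ell/2}s_j\le W_{j+1}/\ell .$$
These $\ell$ weights $W_{j+1}$ decrease by a factor at least $\ell$ at each step, and the last one is at least $\ell$. Their $2^\ell$ signed sums are thus at least $\ell>2g$ apart. Conditioning on the other bits gives $\mathbb P(|W_B\cdot x|<g)\le2^{-\ell}\le L^{-20}$. ∎
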